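# Which stable Indian buffet processes come from a partition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every exchangeable partition defines an Indian buffet process (IBP) through its structural distribution. In this way, Heaukulani and Roy obtained the stable IBP with negative discount $\alpha$ and concentration $\theta$, provided that $\theta/|\alpha|$ is an integer. We determine how far this restriction can be relaxed when arbitrary exchangeable partitions are allowed. For all $\theta$ above an absolute constant, a partition exists if and only if an explicit one-parameter family of rounding inequalities holds. This identifies, outside a bounded set of parameters, the beta laws that are structural distributions. As $\alpha\to-\infty$, the supremum of the concentrations admitting no partition is asymptotic to $\sqrt{\pi/8}\,|\alpha|^{3/2}$. In the same limit, each fixed integer ratio $n\ge3$ lies in an exponentially narrow window of admissible ratios, whose width we find to first order.

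## 1 Introduction

Roy (2014) associated a generalization of the Indian buffet process (Griffiths and Ghahramani, 2006) with every exchangeable partition of $\mathbb N$. The partition supplies a stick-breaking representation and a construction of hierarchies. Heaukulani and Roy (2020) studied the subclass given by Gibbs-type partitions. In particular, they extended the stable IBP of Teh and Görür (2009) to negative discounts, with the concentration restricted to multiples of $|\alpha|$.

The feature allocation itself needs no such restriction (Battiston et al., 2018; Ohn, 2022). In this article, we ask whether partitions that are not of Gibbs type can remove it. They can once $\theta$ passes a sharp threshold of order $|\alpha|^{3/2}$. Below the threshold there are stable IBPs that no exchangeable partition produces.

### 1.1 Exchangeable partitions and the stable IBP

Let $\gamma>0$, $\alpha<1$ and $\theta>-\alpha$. In the *stable IBP*, customer $i+1$ takes each dish with $s\ge1$ previous takers independently with probability $(s-\alpha)/(\theta+i)$. The customer then takes a Poisson number of new dishes with mean $\gamma(\theta+\alpha)_i/(\theta+1)_i$.

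The *structural distribution* $\mu_1$ of an exchangeable partition is the law of the limiting frequency of the block containing 1. In the associated IBP, the dish probabilities form a Poisson process with intensity $\gamma x^{-1}\mu_1(dx)$, and customer $i+1$ takes on average $\gamma\int(1-x)^i\mu_1(dx)$ new dishes. These means determine $\gamma$ and $\mu_1$. Hence a partition produces the stable IBP exactly when
$$\mu_1=\mathrm{beta}(1-\alpha,\theta+\alpha).$$
We call $(\alpha,\theta)$ *realizable* if such a partition exists.

The Pitman–Yor partitions realize every pair with $\alpha\ge0$. From now on $\alpha<0$, and we write
$$a=|\alpha|,\qquad b=\theta-a,\qquad m=\theta/a,\qquad f(x)=\frac{m\,x^{a-1}(1-x)^{b-1}}{\mathrm B(a,b)}.\tag{1.1}$$
The required structural density is $xf(x)$. If $m$ is an integer, it is realized by symmetric Dirichlet frequencies on $m$ blocks. This is the case treated by Heaukulani and Roy.

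### 1.2 The realizable stable IBPs

Suppose $m$ is not an integer, and let $k=\lfloor m\rfloor$. For $p\in(\frac1{k+1},\frac1k)$, put $r=1-kp\in(0,p)$. Let $\pi_p$ be the $p$-periodic function that is linear on $[0,r]$ and on $[r,p]$, with $\pi_p(0)=0$ and $\pi_p(r)=1$. The *rounding inequalities* are
$$G(p):=\int_0^1\pi_p(x)f(x)\,dx\ \ge\ 1,\qquad \tfrac1{k+1}<p<\tfrac1k.\tag{1.2}$$

**Theorem 1.** *There is an absolute constant $\theta_0$ such that the following holds whenever $\alpha<0$ and $m>1$ is not an integer.*

1. *If $(\alpha,\theta)$ is realizable, then (1.2) holds.*
2. *If $\theta\ge\theta_0$ and (1.2) holds, then $(\alpha,\theta)$ is realizable.*
3. *If $|\alpha|\le1$, then realizability, (1.2) and $m>2$ are equivalent.*

The boundary is governed by $z:=|\alpha|^{3/2}/\theta=\sqrt a/m$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$Z(\delta)=\frac{\phi(\Phi^{-1}(\delta))}{\delta(1-\delta)}\quad(0<\delta<1),\qquad Z(0)=Z(1)=\infty .$$

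**Theorem 2.** *Along a sequence with $\alpha<0$ and $\theta\to\infty$, suppose that $m-\lfloor m\rfloor\to\delta\in(0,1)$ and $z\to z_\infty\in[0,\infty]$. The pairs are eventually realizable if $z_\infty<Z(\delta)$, and eventually not realizable if $z_\infty>Z(\delta)$. Moreover,*
$$\sup\{\theta:(\alpha,\theta)\text{ is not realizable}\}\sim\sqrt{\pi/8}\;|\alpha|^{3/2}\qquad\text{as }\alpha\to-\infty.$$

For bounded $m$, only narrow windows survive. For an integer $n\ge3$ and $n'=n\pm1$, let $f_n$ be the function (1.1) with $m=n$, and put
$$\varepsilon_{n,n'}(a)=\frac{n'-1}{n'a}\,f_n(1/n')\,\inf_{\kappa>0}\frac{e^{\kappa/n'}(1-e^{-\kappa})}{\kappa}.$$

**Theorem 3.** *Let $\alpha\to-\infty$ along a sequence on which $m$ is bounded and not an integer.*

1. *If every pair is realizable, the distance from $m$ to $\{3,4,\dots\}$ tends to zero.*
2. *Suppose that $m\to n\ge3$, with $m$ between $n$ and a fixed $n'=n\pm1$. The pairs are eventually realizable if $\limsup|m-n|/\varepsilon_{n,n'}(a)<1$, and eventually not realizable if $\liminf|m-n|/\varepsilon_{n,n'}(a)>1$.*

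For example, by Stirling's formula, the window at $m=3$ extends a distance of order $a^{-1/2}(27/32)^a$ to the left and $a^{-1/2}(243/256)^a$ to the right. For large $a$, the ratio $m=2$ is isolated.

### 1.3 Outline and relation to earlier work

Pitman and Yor (1996) showed that a probability density $g$ is structural whenever $(1-x)g(x)$ is decreasing. Among beta laws, this covers exactly the case $\alpha\ge0$. We know of no earlier determination of the boundary for $\alpha<-1$.

In Section 2, we restate the question as one of perfect bin packing. That literature treats decreasing densities (Karmarkar, 1982; Loulou, 1984) and uniform densities (Lueker, 1983; Rhee and Talagrand, 1988). It also gives abstract criteria, in terms of all packings or all dual feasible functions; see Rhee (1988) and Coffman and Lueker (1991).

In Section 3, we prove that (1.2) is necessary. The function $\pi_p$ is the mixed-integer cut of Gomory (1960), and using such functions against packings is Lueker's method. Parts 1 and 3 of Theorem 1 are short applications of these known ideas. The main contribution is part 2, which shows that for large $\theta$ this single family accounts for every obstruction.

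In Sections 4 and 5, we construct the partitions using the theory of complete mixability. The device of completing an extreme value with equal companions comes from Wang and Wang (2011). In Section 6, we assemble the constructions and locate the boundary.

## 2 Structural distributions and perfect packings

A *bin* is a finite sequence of nonnegative numbers, called *items*, with sum one. A finite measure on $[0,1]$ is *packable* if it equals $\int\sum_i\delta_{x_i}\,Q(dx)$ for a finite measure $Q$ on bins. We identify densities with measures. Packable measures form a convex cone.

**Lemma 4.** *The pair $(\alpha,\theta)$ is realizable if and only if $f$ is packable.*

*Proof.* By Kingman's (1978) correspondence, exchangeable partitions correspond to random frequencies $(P_j)$ with $\sum_jP_j\le1$. On $(0,1]$ we have $\mu_1(dx)=x\,\mathbb E\sum_j\delta_{P_j}(dx)$. If $\mu_1$ has density $xf(x)$, the frequencies sum to one and their expected number is $m<\infty$. They therefore form a random bin with mean measure $f$. Conversely, a packing $Q$ of $f$ has mass $\int xf=1$, and so it is the law of suitable frequencies. ∎

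**Lemma 5.** *Let $j\ge2$ be an integer with $\theta>ja$. If $(j\alpha,\theta)$ is realizable, then so is $(\alpha,\theta)$.*

*Proof.* Split each item into $j$ parts, using independent $\mathrm{Dirichlet}(a,\dots,a)$ proportions. The product of independent $\mathrm{beta}(ja,\theta-ja)$ and $\mathrm{beta}(a,(j-1)a)$ variables is $\mathrm{beta}(a,b)$. ∎

A finite measure on a bounded interval is *$n$-mixable* if its normalization is the common law of $n$ random variables with constant sum. By its *mean* we mean that of its normalization. Sums of $n$-mixable measures with a common mean are $n$-mixable. An $n$-mixable measure on $[0,1]$ with mean $1/n$ is packable. We use two published criteria, both restated in Wang (2015, §2.2).

* **(M1)** (Wang and Wang, 2011.) A monotone probability density with support $[u,v]$ is $n$-mixable if its mean lies in $[u+\frac{v-u}n,\,v-\frac{v-u}n]$.
* **(M2)** (Puccetti, Wang and Wang, 2013.) A probability density on $[u,v]$ that is everywhere at least $3/(n(v-u))$ is $n$-mixable.

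## 3 Rounding inequalities

### 3.1 Weights and classes

Fix $p\in(\frac1{k+1},\frac1k)$. Give $x$ the *weight* $w(x)=j$ when $(j-1)p+r<x\le jp+r$. Then $\pi_p(x)=\chi(x-w(x)p)$, where
$$\chi(u)=\max\{u/r,\,-u/(p-r)\}$$
is subadditive. A bin of total weight $W$ therefore satisfies
$$\sum_i\pi_p(x_i)\ge\chi(1-Wp)\ge1,$$
because $1-Wp\ge r$ for $W\le k$, and $1-Wp\le-(p-r)$ for $W\ge k+1$. Taking expectations proves part 1 of Theorem 1.

The cases of equality guide our construction. We ignore finitely many endpoints throughout. Divide $(0,1)$ into the *classes*
$$E_k=\{x>w(x)p\},\qquad E_{k+1}=\{x<w(x)p\}.$$
Write $\{n,n'\}=\{k,k+1\}$. The items of weight one in $E_n$ form an interval $I_n$ with endpoints $p$ and $1-(n-1)p$. It contains $1/n$ and has length $n|p-1/n|$. The class $E_n$ consists of translates of $I_n$ by multiples of $p$, separated by translates of $I_{n'}$. For $x\in E_n$,
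$$\pi_p(x)=\frac{x-w(x)p}{1-np},\qquad 1-x\in E_n,\qquad w(x)+w(1-x)=n.\tag{3.1}$$

Define the *imbalance*
$$D_n(p)=\int_{E_n}(nx-w(x))f(x)\,dx,$$
which is continuous in $p$. Removing bins of total weight $n$ from a measure does not change its integral of $nx-w(x)$. From (3.1) and $\int xf=1$,
$$G(p)-1=p\left[\frac{D_k(p)}r-\frac{D_{k+1}(p)}{p-r}\right].\tag{3.2}$$

When $m>2$, we have $f(1-x)\le f(x)$ for $x<1/2$. We can then place every item $x>1/2$ in a bin with $1-x$, an operation we call *pairing*. It respects the classes and leaves the density
$$\tilde f(x)=f(x)-f(1-x)=f(x)\Big[1-\Big(\frac x{1-x}\Big)^{b-a}\Big],\qquad 0<x<\tfrac12.$$
Since $w$ is nondecreasing, (3.1) gives $n-w(x)\ge n/2$ for the remaining items of $E_n$.

### 3.2 Special cases

If $k=1$, then $G(p)\to m-1<1$ as $p\uparrow1$. So (1.2) implies $m>2$.

If $k=2$, we also allow $p=1/2$, with $w(x)=\lceil2x\rceil$, $E_2=\emptyset$, $E_3=(0,1)$ and $I_3=(0,\frac12)$. As $p\uparrow1/2$, we have $\pi_p(x)\to\lceil2x\rceil-2x$ almost everywhere. So (1.2) implies
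$$D_3(\tfrac12)=3-m-\int_{1/2}^1f=\int_0^{1/2}(3x-1)\tilde f(x)\,dx\le0.\tag{3.3}$$

For any $k$, we have $\pi_p(x)\le\chi(x-p)$. With $X\sim\mathrm{beta}(a,b)$, it follows that
$$G(p)\le\frac mk\,\frac{\mathbb E(X-p)_+}{1/k-p}+\frac m{k+1}\,\frac{\mathbb E(p-X)_+}{p-1/(k+1)}.\tag{3.4}$$
At $p=1/m$, both expectations are at most half the standard deviation of $X$. Realizability therefore requires
$$(m-k)(k+1-m)\le\frac m2\sqrt{\frac{m-1}{\theta+1}}.$$
For example, $(\alpha,\theta)=(-16,40)$ is not realizable.

Finally, let $a\le1$ and $m>2$. Then
$$\tilde f(x)\propto(x(1-x))^{a-1}\big[(1-x)^{b-a}-x^{b-a}\big]$$
is nonincreasing, so it is a mixture of uniform densities on intervals $(0,s)$ with $s\le1/2$. Put $n=\lfloor2/s\rfloor$ and $s'=2/n-s\in[0,s/n)$. The uniform density on $(s',s)$ has mean $1/n$ and is packable by (M1). Iterating on $(0,s')$ packs the whole interval. This proves part 3 of Theorem 1.

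## 4 Mixing nearly Gaussian densities

We need one criterion for a fixed number of items and one for a growing number.

**Lemma 6.** *For each $n\ge3$ there are $\eta>0$ and $L_0$ with the following property. Suppose that $L\ge L_0$, that $g$ vanishes off $[-L,L]$, that $|g-\phi|\le\eta\phi$ on $[-L,L]$, and that $\int yg=0$. Then $g$ is $n$-mixable.*

*Proof.* Constants here depend only on $n$. Let $\Gamma$ be the density, on the hyperplane $\sum_iy_i=0$, of the exchangeable Gaussian vector with standard normal marginals. Under $\Gamma$, the zero-sum vector $v=(y_i+y_1/(n-1))_{i\ge2}$ is independent of $y_1$.

Restrict $\Gamma$ to the cube $[-L,L]^n$, and let $\phi_L$ be its common marginal. On $[-L,L]$,
$$\phi\ge\phi_L\ge\phi\cdot\mathbb P(\|v\|_\infty\le L/2).$$
Choose $L_0\ge2$ so that this probability is at least $1-\eta$. Choose $\beta=1+O(\eta)$ so that $h=g-\beta\phi_L$ has integral zero. Then $\int yh=0$ and $|h|\le C\eta\phi$. Put
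$$H(y)=\int_y^\infty(s-y)h(s)\,ds=\int_{-\infty}^y(y-s)h(s)\,ds.$$
This function vanishes off $[-L,L]$, and $H''=h$ almost everywhere. Using the first formula for $y\ge0$ and the second for $y\le0$ gives $|H|+|H'|+|H''|\le C\eta\phi$.

Fix a smooth probability density $\rho$ for $v$, supported in $\|v\|_\infty\le1$. Define
$$F=(\partial_1-\partial_2)(\partial_1-\partial_3)\big[H(y_1)\rho(v)\big],$$
where both derivatives are tangent to the hyperplane. This operator sends a test function $\psi(y_1)$ to $\psi''(y_1)$, and annihilates $\psi(y_i)$ for $i\ne1$. By integration by parts, the first marginal of $F$ is $h$ and all its other marginals vanish.

Moreover, $F$ is supported in the cube and $|F|\le C\eta\Gamma$. Add one such correction for each coordinate to the restriction of $\beta\Gamma$. For small $\eta$ the result is nonnegative, and all its marginals equal $g$. ∎

**Lemma 7.** *Fix $c,C>0$. Let $q\ge0$ vanish off $[-\log n,\log n]$. Suppose that $\int q\le C$, that $q\ge c$ on $[-c,c]$, and that $q(y')\le Cq(y)$ whenever $y$ lies between $0$ and $y'$. If $q/2\le g\le q$ and $\int yg=0$, then $g$ is $n$-mixable, provided $n$ is large in terms of $c$ and $C$.*

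*Proof.* Let $J_0$ be the largest interval containing $0$ on which $q\ge n^{-3/4}$. It contains $[-c,c]$, and $g\le Cn^{-3/4}$ outside it.

Put $t=\lceil n^{3/4}\rceil$. Use up the mass outside $J_0$ in zero-sum tuples made of $t$ copies of $y$ and $n-t$ copies of $-ty/(n-t)$. The latter values lie in $[-c,c]$, where they use density at most $(n/t)^2Cn^{-3/4}\le Cn^{-1/4}$.

The remainder has mean zero, mass at most $C$, and density at least $n^{-3/4}/2$ on $J_0$. Since $|J_0|\ge2c$, (M2) applies. ∎

## 5 Constructions from two classes of bins

In this section, the parameters run along a sequence on which $a\to\infty$, $m>2$ is not an integer, and $z$ is bounded below. Thus $k=O(\sqrt a)$. We assume that $k$ is constant or tends to infinity, and that $n=k$ throughout or $n=k+1$ throughout. Assertions are made for all sufficiently late terms. Positive constants $c,C$ may depend on the sequence and may change from line to line.

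Put
$$\sigma^2=\frac{m-1}{m^3a},\qquad Y=\frac{X-1/m}\sigma,\qquad y_n=\frac{1/n-1/m}\sigma.$$
Then $\mathbb EY=0$, $\mathbb EY^2\le1$ and $y_k-y_{k+1}\asymp z$. The function $f$ is log-concave, with
$$(\log f)'(x)=\frac{a(1-mx)-(1-2x)}{x(1-x)}.$$
We have $\sigma(\log f)'(1/m)\to0$, and $\sigma^2(\log f)''\to-1$ within $O(\sigma)$ of $1/m$. Hence the density of $Y$ converges to $\phi$ locally uniformly. By log-concavity, it is at most $Ce^{-c|y|}$.

### 5.1 A rare class

Suppose that $z\to\infty$, $n\ge3$ and $y_n\to0$. Then $n^2=o(a)$ and $m-n\to0$, and the point $x_0=1/n'$ lies far in a tail of $f$. Put
$$\varsigma=n'-n=\pm1,\qquad\Lambda=|(\log f)'(x_0)|\sim\frac{an'}{n'-1}.$$
On $[x_0/2,3x_0/2]$ we have $(\log f)''=O(an^2)=o(\Lambda^2)$. Therefore
$$f(x_0+\varsigma t/\Lambda)/f(x_0)\to e^t\tag{5.1}$$
locally uniformly in $t$. By log-concavity, the ratio is always at most $e^t$.

Let $M(\kappa)=1/\kappa-1/(e^\kappa-1)$, the mean of the density proportional to $e^{-\kappa v}$ on $[0,1]$. It decreases strictly from $1/2$ to $0$.

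**Proposition 8.** *Suppose also that $n'\ge3$. There is $p=x_0+\varsigma t/\Lambda$, with $t$ tending to a positive limit, such that $D_{n'}(p)=0$ and $f1_{E_{n'}}$ is packable. If $n'$ is constant, then $n't\to\kappa$, where $M(\kappa)=1/n'$. In that case the other endpoint $p^*=1-(n'-1)p$ of $I_{n'}$ satisfies*
$$\lim\,(n'-1)^2f(p^*)/f(p)<1.\tag{5.2}$$

*Proof. Step 1: weights other than one are negligible.* Let $t$ range over a compact subset of $(0,\infty)$, so that $|I_{n'}|=n't/\Lambda=o(x_0)$. We claim that
$$f(x)/x\le e^{-ca}f(x_0),\qquad x\in E_{n'}\setminus I_{n'}.\tag{5.3}$$
Such an $x$ is either $o(x_0)$ or at least $(2-o(1))x_0$. In the first case,
$$f(x)/x\le n'(x/x_0)^{a-2}e^{Ca}f(x_0).$$
In the second case $x$ lies beyond the mode, and
$$\frac1a\log\frac{f(x)}{f(x_0)}\le\log2+(n-1)\log\frac{n'-2}{n'-1}+o(1)\le\log\frac89+o(1).$$
Indeed, the middle term is at most $\log\frac49$ when $n'=n+1$, and at most $-1$ when $n'=n-1$. This proves (5.3).

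*Step 2: the choice of $p$.* Write the points of $I_{n'}$ as $p-\varsigma u/\Lambda$, with $0\le u\le n't$. By (5.1), (5.3) and dominated convergence,
$$D_{n'}(p)=\frac{\varsigma n'f(p)}{\Lambda^2}\left[\int_0^{n't}(t-u)e^{-u}\,du+o(1)\right],$$
uniformly in $t$. If $n'\to\infty$, the integral tends to $t-1$. If $n'$ is constant, it has the sign of $1/n'-M(n't)$. In both cases, continuity gives a zero of $D_{n'}$ with the stated limit.

For constant $n'$, (5.1) gives $f(p^*)/f(p)\to e^{-\kappa}$. The inequality $\kappa<2\sinh(\kappa/2)$ is equivalent to $M(\kappa)>1/(1+e^{\kappa/2})$. Hence $n'-1<e^{\kappa/2}$, which is (5.2).

*Step 3: packing.* Apply pairing, and use the coordinate $v=\pi_p(x)\in[0,1]$ on each translate of $I_{n'}$. By (3.1), items of $E_{n'}$ with total weight $n'$ form a bin exactly when their coordinates sum to one.

For a weight $w\ne1$, let $h(v)$ be the value of $\tilde f$ on the corresponding translate, extended by zero where $x>1/2$. We have $\tilde f(1/2)=0$ and $|f'(x)|\le\theta f(x)/(x(1-x))$, so $|\tilde f'(x)|\le4\theta f(x)/x$. By (5.3), the supremum and the Lipschitz constant of $h$ are at most $e^{-ca}f(x_0)$. The same bound holds for the amount $f(1-x)$ that pairing removed from $I_{n'}$.

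Complete each item of weight $w$ with $l=n'-w\ge2$ items of weight one. Give them coordinates $(1-v)\Delta_1,\dots,(1-v)\Delta_l$, where $\Delta\sim\mathrm{Dirichlet}(3,\dots,3)$. At coordinate $v'$ of $I_{n'}$, this uses density
$$l\int_{v'}^1h(1-v'/u)\,\frac{\beta_l(u)}u\,du,$$
where $\beta_l(u)\le Cl^3u^2$ is the density of $\Delta_1$. Differentiate this expression and sum over $w$. The total removed from $I_{n'}$ then has supremum and Lipschitz constant at most $e^{-ca}f(x_0)$.

On $I_{n'}$, we have $\Lambda/2\le|(\log f)'|\le Can$. Since $|I_{n'}|=o(1/n)$ and $\Lambda|I_{n'}|\ge c$, both $f$ and $-df/dv$ are at least $e^{-o(a)}f(x_0)$ there. The remainder is therefore positive and decreasing in $v$.

Every bin removed had total weight $n'$, and $D_{n'}(p)=0$. So the remainder has mean $1/n'$ in the coordinate $x$, and hence also in the coordinate $v$. By (M1), it is $n'$-mixable. ∎

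### 5.2 A central class

We now pack a class for which $y_n$ is bounded, in either of two regimes.

* **(I)** The sequence $z$ has a finite limit, so $k\to\infty$. The integer $n$ is either $k$ or $k+1$. The point $p$ is at distance at least $c\sigma$ from both $1/k$ and $1/(k+1)$.
* **(II)** We have $z\to\infty$, $n\ge3$ and $y_n\to0$. The point $p$ is given by Proposition 8 if $n'\ge3$, and $p=1/2$ if $n'=2$.

The first task is to remove the tails. Let $J=[1/n-L\sigma,\,1/n+L\sigma]$.

**Lemma 9.** *Assume (I) or (II), and fix $\eta>0$. Take $L=\log n$ if $n\to\infty$, and otherwise let $L$ be a sufficiently large constant.*

1. *Removing a packable measure from $f$ leaves a density $g$ on $J$ with $(1-\eta)f\le g\le f$ and $\int(nx-1)g=n-m$.*
2. *Removing a packable measure from $f1_{E_n}$ leaves a density $g$ on $J\cap I_n$ with $(1-\eta)f\le g\le f$ and $\int(nx-1)g=D_n(p)$.*

*Proof.* We may assume that $\eta$ is small.

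*Step 1: the procedure.* In part 1, give every item weight one, and call $J$ the *core*. In part 2, first apply pairing, and call $J\cap I_n$ the core. Place each remaining item $x$ outside the core in a bin with $l=n-w(x)\ge2$ copies of
$$\tau(x)=(1-x)/l.$$
In part 2, $\tau(x)-p=(1-\pi_p(x))(1-np)/l$, so $\tau(x)\in I_n\cap(0,\frac12)$. All these bins have total weight $n$, which gives the two integral identities.

On items of weight one, $\tau$ contracts the distance to $1/n$ by the factor $n-1$. Process the other weights first. Then process the items of weight one in decreasing order of the number of iterations of $\tau$ needed to reach $J$. There are finitely many stages, and each draws only on later stages and on the core.

The total density demanded at a point $x'$ is at most
$$T(x')=\sum_{x\notin\text{core},\ \tau(x)=x'}l^2f(x).$$
It remains to show that $T$ is below the supply ($f$ or $\tilde f$) everywhere, and is a small fraction of it on the core.

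*Step 2: weight one.* For $x\in(0,1)$, put $x^\circ=(1-x)/(n-1)$, $e^s=x/x^\circ$ and $d=|nx-1|$. Then
$$\log\frac{f(x)}{f(x^\circ)}=\psi(s):=(a-1)s-(b-1)\log\frac{e^s+n-2}{n-1}.$$
The function $\psi$ is concave, with $\psi(0)=0$ and $\psi''\le-ca$ on $[-1,1]$. Since $y_n$ is bounded,
$$\psi'(0)=\frac{a(n-m)-(n-2)}{n-1}=O(\sqrt a).$$
Also $d\le|e^s-1|$, so $|s|\ge\log(1+d)$. Hence, whenever $|x-1/n|/\sigma$ exceeds a suitable constant,
$$\log\frac{f(x)}{f(x^\circ)}\le-ca\,|s|\min(|s|,1)\le-ca\min(d^2,1).\tag{5.4}$$
For $x\notin J$ we have $d\ge cL/\sqrt a$. Items of weight one thus contribute at most $n^2e^{-cL^2}f\le\eta f/2$ to $T$. This proves part 1.

*Step 3: other weights.* If $n'=2$, no such items remain after pairing. Otherwise, a translate of $I_{n'}$ separates $x$ from $I_n$, so
$$|x-\tau(x)|\ge n'|p-1/n'|,\qquad|x-1/n|\ge|p-1/n|+n'|p-1/n'|.$$
The last sum divided by $\sigma$ tends to infinity in both regimes, so (5.4) applies. The point $\tau(x)$ lies between $x$ and $x^\circ$, and $|x-x^\circ|=d/(n-1)$. By log-concavity,
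$$\log\frac{f(x)}{f(\tau(x))}\le\frac{|x-\tau(x)|}{|x-x^\circ|}\log\frac{f(x)}{f(x^\circ)}\le-can\,|x-\tau(x)|\min(d,1/d).\tag{5.5}$$

Suppose first that $n\to\infty$. If $w(x)\le3$, then $d\le C$, and (5.5) is at most
$$-can^3\,|p-1/n|\,|p-1/n'|\le-cn.$$
Here we used that the product of the two distances is at least $c/(an^2)$ in both regimes. If $w(x)\ge4$, then $x-\tau(x)\ge x/3$ and $1\le d\le nx$, so (5.5) is at most $-ca$. The total contribution to $T$ is at most $n^3e^{-cn}f=o(f)$.

Now suppose that $n$ is constant. Then we are in regime (II), $p\to1/n'$, and $c\le d\le C$. By (5.5), items with $|x-\tau(x)|$ bounded below contribute $o(f)$. Note that
$$x-\tau(x)=\frac{(l+1)x-1}l.$$
Put $j=w(x)$ if $n=k$, and $j=w(x)-1$ if $n=k+1$. Then $x\ge j/n'-o(1)$. If $j\ge2$, then $(l+1)j>l+1+j\ge n'$, and so $x-\tau(x)$ is bounded below.

One weight remains: $w=0$ if $n=k$, and $w=2$ if $n=k+1$. For this weight, $l=n'-1$, and $\tau$ is a contraction with fixed point $1/n'$. Since $|x-\tau(x)|\ge|x-1/n'|$, we need only consider $|x-1/n'|\le1/(4nn')$.

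For such $x$, the point $\tau(x)$ lies outside $J$, between $p$ and the mode of $f$. The point $x$ lies beyond $p^*$, on the side away from the mode. Consequently
$$l^2f(x)/f(\tau(x))\le(n'-1)^2f(p^*)/f(p),$$
which stays below a constant less than one by (5.2).

In all cases, $T\le(\eta/2+o(1))f$ on the core, and $T\le(1-c)f$ everywhere.

*Step 4: the supply after pairing.* Since $b-a\to\infty$, we have $\tilde f=(1-o(1))f$ uniformly on $(0,\frac25]$, which contains the core.

If $\tau(x)>2/5$, then $l=2$ and $x<1/5$. Since $l\ge n/2$, we have $n\le4$. The case $n=4$ would give $w(x)=2$ and $x>p>1/5$. So $n=3$, $\tau(x)=x^\circ$ and $e^s<1/2$. In this case,
$$\frac{\tilde f(x^\circ)}{f(x^\circ)}\ge1-\frac{x^\circ}{1-x^\circ}\ge x\ge\tfrac25e^s.$$
By (5.4), $f(x)/f(x^\circ)\le e^{-ca|s|}$. Hence the demand at these points is $o(\tilde f)$, and part 2 follows. ∎

**Proposition 10.** *Assume (I) or (II). If $\lambda,\lambda'\ge0$ and $\lambda D_n(p)+\lambda'(n-m)=0$, then $\lambda f1_{E_n}+\lambda'f$ is packable.*

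*Proof.* Normalize so that $\lambda+\lambda'=1$, and combine the two remainders from Lemma 9. The result has mean $1/n$ and lies between $(1-\eta)q$ and $q$, where
$$q=f1_J(\lambda1_{I_n}+\lambda').$$
Pass to the coordinate $y=(x-1/n)/\sigma$, and divide the measures by $m$.

If $n\to\infty$, take $\eta=1/2$. The rescaled $f$ is log-concave, bounded above, and bounded below near zero. The other factor of $q$ equals one near zero and is nonincreasing away from zero. So Lemma 7 applies.

If $n$ is constant, then $J\subset I_n$ and $y_n\to0$. The rescaled $q$ therefore tends to $\phi$ uniformly on $[-L,L]$. For small $\eta$ and large $L$, Lemma 6 applies. ∎

## 6 Locating the boundary

To show that a sequence is eventually realizable, it suffices to find an eventually realizable subsequence of each subsequence. We pass to subsequences freely in this way. Throughout, $m$ is not an integer.

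### 6.1 A Gaussian boundary when $z$ is bounded

For independent standard normal variables $N$ and $N'$,
$$4\Phi(t)(1-\Phi(t))=\mathbb P\big(\max(|N|,|N'|)>|t|\big)\le\mathbb P(N^2+N'^2>t^2)=e^{-t^2/2}.$$
This gives the familiar inequality
$$Z(\delta)\ge Z(1/2)=\sqrt{8/\pi}.\tag{6.1}$$

**Proposition 11.** *Let $\theta\to\infty$, $z\to z_\infty<\infty$ and $m-k\to\delta\in[0,1]$. The pairs are eventually realizable if they satisfy (1.2), or if $z_\infty<Z(\delta)$. If $z_\infty>Z(\delta)$, then (1.2) eventually fails.*

*Proof.* First let $z_\infty>0$. Then $a,m\to\infty$, and
$$m^2\sigma\to1/z_\infty,\qquad y_k\to\delta z_\infty,\qquad y_{k+1}\to-(1-\delta)z_\infty.$$
Put $p=1/m+t\sigma$, with $t$ in a compact subset of $U=(-(1-\delta)z_\infty,\ \delta z_\infty)$. Items of weight other than one have $|Y|\ge ck$, so they contribute $O(m^2e^{-ck})$ to the imbalances. Hence, uniformly in $t$,
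$$z_\infty D_k(p)\to d_+(t):=\int_t^\infty(y-\delta z_\infty)\phi(y)\,dy,$$
$$z_\infty D_{k+1}(p)\to d_-(t):=\int_{-\infty}^t\big(y+(1-\delta)z_\infty\big)\phi(y)\,dy.$$

Choose $t_1<t_2$ near the endpoints of $U$, so that $d_-(t_1)<0<d_+(t_2)$. The closed subsets $\{D_k\ge0\}$ and $\{D_{k+1}\le0\}$ of $[t_1,t_2]$ are then nonempty. If (1.2) holds, they cover $[t_1,t_2]$ by (3.2).

They also cover it if $z_\infty<Z(\delta)$. Indeed, for $0<\delta<1$ and $t_\delta=\Phi^{-1}(\delta)$,
$$\mathbb E[N\mid N>t_\delta]=\delta Z(\delta),\qquad\mathbb E[N\mid N<t_\delta]=-(1-\delta)Z(\delta).\tag{6.2}$$
Both conditional means increase with the threshold. So $d_+>0$ for $t\ge t_\delta$, and $d_-<0$ for $t\le t_\delta$. If $\delta=0$ then $d_+=\phi$, and if $\delta=1$ then $d_-=-\phi$.

In either case, connectedness gives a $p$ with $D_k(p)\ge0\ge D_{k+1}(p)$. For $n=k,k+1$, put $\lambda_n=\lambda D_n(p)/(m-n)\ge0$, and choose $\lambda>0$ so that $\lambda+\lambda_k+\lambda_{k+1}=1$. Then
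$$f=(\lambda f1_{E_k}+\lambda_kf)+(\lambda f1_{E_{k+1}}+\lambda_{k+1}f),$$
and both terms are packable by Proposition 10.

If $z_\infty>Z(\delta)$, then (6.2) shows that $t_\delta\in U$ and $d_+(t_\delta)<0<d_-(t_\delta)$. By (3.2), $G(p)<1$ at this point.

Finally, let $z_\infty=0$, and put $j=\lfloor z^{-2/3}\rfloor$. The value of $z$ for the pair $(j\alpha,\theta)$ tends to $1<\sqrt{8/\pi}$. That pair is eventually realizable, by (6.1) and the case just proved, or by the Dirichlet construction when its ratio is an integer. Now apply Lemma 5. ∎

### 6.2 Nearly integer ratios when $z\to\infty$

**Lemma 12.** *If $z\to\infty$ and (1.2) holds, then along a subsequence $y_n\to0$ for some $n\in\{k,k+1\}$ with $n\ge3$.*

*Proof.* We have $m>2$ by Section 3.2. For $y_{k+1}<t<y_k$, (3.4) gives
$$1\le\frac mk\,\frac{\mathbb E(Y-t)_+}{y_k-t}+\frac m{k+1}\,\frac{\mathbb E(t-Y)_+}{t-y_{k+1}}.$$
Taking $t=0$ shows that $\min(y_k,-y_{k+1})$ is bounded, while $y_k-y_{k+1}\to\infty$.

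Suppose that $y_k\to y\ge0$ along a subsequence. Then $m/k\to1$. For each fixed $t<0$, the inequality yields
$$y\le\limsup\mathbb E(t-Y)_+\le1/|t|.$$
Hence $y=0$. The case in which $y_{k+1}$ converges is symmetric.

It remains to exclude $n=2$, in which case $k=2$ and $m\to2$. Write $\tilde f=f\,\omega(s)$, where $s=\log\frac{1-x}x$ and $\omega(s)=1-e^{-(b-a)s}$. The function $\omega$ is concave and increasing, and it is positive for $s>0$.

In the last integral of (3.3), the interval $[\frac12-2\sigma,\frac12-\sigma]$ contributes at least $c\,\omega(\sigma)$. The integrand is negative only on $(0,\frac13)$. There $\omega(s)\le s\,\omega(\sigma)/\sigma$ and $f\le e^{-ca}$, so this part contributes $o(\omega(\sigma))$. The integral is therefore positive, contradicting (3.3). ∎

**Proposition 13.** *In regime (II), for all sufficiently late terms, the pair is realizable if and only if $\varsigma D_n(p)\ge0$. Moreover, (1.2) implies this inequality.*

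*Proof.* If $n'\ge3$, then $D_{n'}(p)=0$, and by (3.2) the inequality is equivalent to $G(p)\ge1$. If $n'=2$, it is (3.3). So it follows from (1.2), and hence from realizability.

Conversely, $\varsigma(n-m)<0$. If $\varsigma D_n(p)\ge0$, there is $\lambda\in(0,1]$ with $\lambda D_n(p)+(1-\lambda)(n-m)=0$. Then
$$f=\lambda f1_{E_{n'}}+\big(\lambda f1_{E_n}+(1-\lambda)f\big).$$
The first term is zero or is packable by Proposition 8. The second is packable by Proposition 10. ∎

### 6.3 Proofs of the theorems

*Proof of Theorem 1.* Parts 1 and 3 were proved in Section 3. If part 2 fails for every $\theta_0$, there is a sequence of nonrealizable pairs satisfying (1.2), with $\theta\to\infty$. Pass to a subsequence on which $m-k$ converges and $z$ converges in $[0,\infty]$. A finite limit contradicts Proposition 11. An infinite limit contradicts Lemma 12 and Proposition 13. ∎

*Proof of Theorem 2.* For finite $z_\infty$, the first assertion is Proposition 11. If $z_\infty=\infty$, a realizable subsequence would contain one with $m-n\to0$, by Lemma 12. This is impossible when $0<\delta<1$.

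Now fix $\epsilon\in(0,1)$ and let $a\to\infty$. By (6.1) and Proposition 11, every sequence with $\theta\ge(1+\epsilon)\sqrt{\pi/8}\,a^{3/2}$ is eventually realizable. For the lower bound, choose $m\in\mathbb N+\frac12$ with $m\sim(1-\epsilon)\sqrt{\pi a/8}$. Then $z_\infty>Z(1/2)$, so these pairs are eventually not realizable. ∎

*Proof of Theorem 3.* Here $z\to\infty$, so part 1 follows from Lemma 12.

For part 2, Lemma 12 shows that realizability fails along any subsequence on which $\sqrt a\,|m-n|$ is bounded below. As $\varepsilon_{n,n'}(a)$ is exponentially small, we may assume that we are in regime (II). By Proposition 13, it remains to find the sign of $\varsigma D_n(p)$.

Let $n'\ge3$. Adding the definitions of $D_n(p)$ and $D_{n'}(p)=0$ gives
$$D_n(p)=n-m-\int(w-1)f+\varsigma\int_{E_{n'}}xf.$$
By (5.1) and (5.3),
$$\int_{E_{n'}}xf\sim\frac{f(p)}\Lambda\,\frac{1-e^{-\kappa}}{n'}.$$

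Items of weight other than one lie beyond $p^*$ or beyond $x_1=1-(n-1)p$. By (5.1), the former contribute $-\varsigma(1+o(1))e^{-\kappa}f(p)/\Lambda$ to $\int(w-1)f$. The latter contribute $O(e^{-ca}f(p))$ by (5.4), because $x_1^\circ=p$.

The equation $M(\kappa)=1/n'$ says that $e^{-\kappa}+(1-e^{-\kappa})/n'=(1-e^{-\kappa})/\kappa$. Also $f(p)\sim e^{\kappa/n'}f(1/n')$. Therefore
$$\varsigma D_n(p)=-|m-n|+(1+o(1))\,\frac{f(1/n')}\Lambda\cdot\frac{e^{\kappa/n'}(1-e^{-\kappa})}\kappa.\tag{6.3}$$
The logarithmic derivative of the last factor is $1/n'-M(\kappa)$, so this $\kappa$ minimizes it.

If $n'=2$, then (3.3) and (5.1) give (6.3) with the last factor replaced by $1$. This is again its infimum.

The second term of (6.3) is exponentially small, so the sign is negative when $|m-n|\ge a^{-2}$. When $|m-n|<a^{-2}$, we have $f(1/n')\sim f_n(1/n')$, and that term is asymptotic to $\varepsilon_{n,n'}(a)$. ∎

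## 7 Conclusion

For negative discounts, partitions produce many more stable IBPs than those with $\theta/|\alpha|$ an integer, but they do not produce all of them. For large $\theta$, the rounding inequalities are the only obstruction. As $\alpha\to-\infty$, the last failures occur at $\theta\sim\sqrt{\pi/8}\,|\alpha|^{3/2}$. Every realizable pair inherits the stick-breaking and hierarchical constructions of Roy (2014).

Our argument gives no numerical value for $\theta_0$. It leaves open whether (1.2) is sufficient in the bounded region $|\alpha|>1$, $2|\alpha|<\theta<\theta_0$.

## References

Battiston, M., Favaro, S., Roy, D. M. and Teh, Y. W. (2018). A characterization of product-form exchangeable feature probability functions. *Ann. Appl. Probab.* 28.

Coffman, E. G. and Lueker, G. S. (1991). *Probabilistic Analysis of Packing and Partitioning Algorithms.* Wiley.

Gomory, R. E. (1960). An algorithm for the mixed integer problem. RAND report RM-2597.

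Griffiths, T. L. and Ghahramani, Z. (2006). Infinite latent feature models and the Indian buffet process. *NIPS* 18.

Heaukulani, C. and Roy, D. M. (2020). Gibbs-type Indian buffet processes. *Bayesian Anal.* 15. arXiv:1512.02543.

Karmarkar, N. (1982). Probabilistic analysis of some bin-packing problems. *Proc. 23rd FOCS.*

Kingman, J. F. C. (1978). The representation of partition structures. *J. London Math. Soc.* 18.

Loulou, R. (1984). Probabilistic behaviour of optimal bin-packing solutions. *Oper. Res. Lett.* 3.

Lueker, G. S. (1983). Bin packing with items uniformly distributed over intervals $[a,b]$. *Proc. 24th FOCS.*

Ohn, I. (2022). The convergent Indian buffet process. arXiv:2206.08002.

Pitman, J. and Yor, M. (1996). Random discrete distributions derived from self-similar random sets. *Electron. J. Probab.* 1, no. 4.

Puccetti, G., Wang, B. and Wang, R. (2013). Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. *Insurance Math. Econom.* 53.

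Rhee, W. T. (1988). Optimal bin packing with items of random sizes. *Math. Oper. Res.* 13.

Rhee, W. T. and Talagrand, M. (1988). Some distributions that allow perfect packing. *J. ACM* 35.

Roy, D. M. (2014). The continuum-of-urns scheme, generalized beta and Indian buffet processes, and hierarchies thereof. arXiv:1501.00208.

Teh, Y. W. and Görür, D. (2009). Indian buffet processes with power-law behavior. *NIPS* 22.

Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.* 102.

Wang, R. (2015). Current open questions in complete mixability. *Probab. Surv.* 12. arXiv:1411.6190.
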